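# How closely can a Bayesian nonparametric estimator rediscover Good-Turing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Favaro, Nipoti and Teh showed that, under Gibbs-type priors with parameter $\sigma\in(0,1)$, Bayesian estimators for discovery probabilities differ from Good-Turing estimators by $o(n^{\sigma-1})$. We determine how far this can be improved over all priors under which the number of observed species grows like $n^\sigma$. For each $L$ we construct such a prior whose estimator at every frequency $l<L$ is, almost surely, the Good-Turing estimator plus $(l+1)/n$, up to an error smaller than any power of $n$. For $l=0$, no such prior can reduce the term $1/n$ if the approximation is to hold whatever the last observation is. In mean the answer is different: for fixed $l$, a difference $O(r_n/n)$ is attainable if and only if $r_n/(\log n)^{l+1-\sigma}\to\infty$. Under a Gibbs-type prior the mean difference is at least of order $n^{\sigma/2-1}$.

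KEYWORDS: Bayesian nonparametrics; discovery probability; Gibbs-type prior; Good-Turing estimator; Laguerre polynomials; lower bound; martingale; normalized random measure.

## 1 Introduction

Consider a sample $(X_1,\dots,X_n)$ from a population whose species have unknown proportions $(p_i)_{i\ge1}$. Let $N_{i,n}$ be the sample frequency of the $i$-th species, $M_{l,n}$ the number of species with frequency $l\geq 1$, and $K_n$ the number of distinct species. The $(0;l)$-discovery
$$\mathcal D_n(l)=\sum_{i\ge1}p_i\mathbb 1\{N_{i,n}=l\}$$
is the chance that the next draw belongs to a species seen exactly $l$ times. The Good-Turing estimator (Good, 1953) is $\check{\mathcal D}_n(l)=(l+1)M_{l+1,n}/n$. The Bayesian nonparametric estimator (Lijoi et al., 2007) is the posterior mean $\hat{\mathcal D}_n(l)$ under a prior on the $p_i$'s. We study the gap
$$G_n(l)=n\{\hat{\mathcal D}_n(l)-\check{\mathcal D}_n(l)\}.$$

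Favaro et al. (2016) proved that the two estimators are asymptotically equivalent under Gibbs-type priors with parameter $\sigma\in(0,1)$. That is, $G_n(l)=o(n^\sigma)$ almost surely for fixed $l$. They also raised the question of higher order approximations. Arbel et al. (2017) and Arbel and Favaro (2021) obtained second order expansions of the predictive probabilities. The former observed that, for Poisson-Dirichlet and normalized generalized Gamma priors, these expansions do not sharpen the equivalence, because $M_{l,n}$ has fluctuations of order $n^{\sigma/2}$. Cerquetti (2019) gave an exact identity under the Poisson-Dirichlet prior, with expected counts in place of observed ones. On the frequentist side, Zhang (2005) and Yi and You (2026) established first order optimality properties of $\check{\mathcal D}_n(0)$.

We ask how small the gap can be under any single prior with the same power law. Let $\mathscr P_\sigma$ be the class of priors under which $K_n/n^\sigma$ has an almost sure limit in $(0,\infty)$. It contains the Gibbs-type priors with parameter $\sigma$. We prove the following.

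i) For each $L$, some prior in $\mathscr P_\sigma$ satisfies, almost surely,
$$\hat{\mathcal D}_n(l)=(l+1)\frac{M_{l+1,n}+1}{n}+O(n^{-r})\qquad\text{for all }l<L\text{ and }r>0. \tag{1}$$
This holds uniformly over the possible values of the last observation.

ii) With the same uniformity, no prior in $\mathscr P_\sigma$ can replace the added one in (1) by a smaller constant when $l=0$.

iii) For fixed $l$, every prior in $\mathscr P_\sigma$ has $\mathbb E|G_n(l)|/(\log n)^{l+1-\sigma}\to\infty$, and the divergence can be arbitrarily slow. Under Gibbs-type priors $\mathbb E|G_n(l)|$ is at least of order $n^{\sigma/2}$.

Adding one to $M_{l+1,n}$ is a known device for avoiding zero estimates; see Orlitsky and Suresh (2015). Results i) and ii) show that, for $l=0$, it is also the correction that exchangeability selects. As in Favaro et al. (2016), all probabilities refer to the joint law of the population and the sample under the prior in question.

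Section 2 collects known facts about $\mathscr P_\sigma$ and describes the priors used in our examples. Section 3 proves i) and ii), and Section 4 proves iii).

## 2 Estimators for discovery probabilities under power-law priors

Fix $\sigma\in(0,1)$. A prior is the law of $\sum_ip_i\delta_{X_i^*}$, where $\sum_i p_i=1$ and the labels $X_i^*$ are i.i.d., nonatomic and independent of $p=(p_i)_{i\ge1}$. Let $\mathcal F_n$ be generated by the partition of $\{1,\dots,n\}$ into species, and write $\mathbf M_n=(M_{i,n})_{i\ge1}$. Then $\hat{\mathcal D}_n(l)=\mathbb E[\mathcal D_n(l)\mid\mathcal F_n]$ is a function of $\mathbf M_n$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

By Lemma 3.11 in Pitman (2006), see also Gnedin et al. (2007), the almost sure convergence $K_n/n^\sigma\to S\in(0,\infty)$ is equivalent to the first of the following almost sure limits, and it implies the second:
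$$\lim_{x\to0}x^\sigma\#\{i:p_i\ge x\}=\frac{S}{\Gamma(1-\sigma)},\qquad \lim_{n\to\infty}\frac{M_{i,n}}{K_n}=q_i:=\frac{\sigma(1-\sigma)_{i-1}}{i!}. \tag{2}$$
Here $(a)_i$ is the ascending factorial. The $q_i$'s are the smoothing weights of Favaro et al. (2016). They sum to one, $q_1=\sigma$, and $q_i\asymp i^{-1-\sigma}$.

Both of our examples are mixtures of normalized random measures. Given a random parameter $\xi$, let $(Q_i)_{i\ge1}$ be the points of a Poisson process on $(0,\infty)$ with intensity
$$\rho_\xi(x)=\frac{\sigma x^{-1-\sigma}}{\Gamma(1-\sigma)}\{1+w_\xi(x)\},\qquad |w_\xi|\le\frac12,\qquad\lim_{x\to0}w_\xi(x)=0. \tag{3}$$
Put $T=\sum_iQ_i$ and $p_i=Q_i/T$. This prior is in $\mathscr P_\sigma$, by (2) and the strong law for Poisson processes.

Generate the sample by letting species $i$ arrive at rate $Q_i$, and let $U_n$ be the time of the $n$-th arrival. Then $\Gamma_n=TU_n$ is Gamma$(n,1)$ and independent of $(\xi,T)$. Given $\xi$, the numbers of species seen $i=1,2,\dots$ times by a fixed time $u$ are independent Poisson variables with means
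$$\Phi_i=\Phi_i(u)=\int_0^\infty e^{-ux}\frac{(ux)^i}{i!}\rho_\xi(x)\,dx\in\Big[\tfrac12q_iu^\sigma,\ \tfrac32q_iu^\sigma\Big]. \tag{4}$$
The conditional Laplace exponent of $T$ lies between $u^\sigma/2$ and $3u^\sigma/2$. Hence $T$ has all negative moments, and
$$\mathbb E(U_n/n)^r\le C_r\quad(r>0),\qquad \mathbb P[T>t\mid\xi]\le Ct^{-\sigma}. \tag{5}$$

Given $\xi$, the joint density of $U_n$ and of a partition with counts $\mathbf m$ is $\{u\Gamma(n)\}^{-1}\prod_ie^{-\Phi_i}(i!\,\Phi_i)^{m_i}$; see Pitman (2003) and James et al. (2009). Summing over such partitions, $(\mathbf M_n,U_n)$ has density
$$f_\xi(\mathbf m,u)=\frac nu\prod_{i\ge1}\frac{e^{-\Phi_i}\Phi_i^{m_i}}{m_i!},\qquad \sum_iim_i=n. \tag{6}$$
Compare the partition densities for $n$ and $n+1$, and evaluate the $\Phi_i$'s at $U_n$. A new species has predictive probability $n^{-1}\mathbb E[\Phi_1\mid\mathcal F_n]$. A given species with frequency $l$ has predictive probability $n^{-1}(l+1)\mathbb E[\Phi_{l+1}/\Phi_l\mid\mathcal F_n]$. Therefore
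$$G_n(l)-(l+1)=(l+1)\mathbb E[\Delta\mid\mathcal F_n],\qquad \Delta=\Phi_{l+1}\frac{M_{l,n}}{\Phi_l}-M_{l+1,n}-1, \tag{7}$$
with the convention $M_{0,n}/\Phi_0=1$. By (4), $|\Delta|\le C(n+U_n^\sigma)$.

## 3 Almost sure rediscovery of Good-Turing estimators

Given the first $n-1$ observations, there are $K_{n-1}+1$ possibilities for the species of $X_n$. Let $\mathcal G_n(l)$ be the set of the corresponding values of $G_n(l)$. This set is $\mathcal F_{n-1}$-measurable and contains the realized gap.

By (6) and (7), the gap would equal $l+1$ if $\Phi_1,\dots,\Phi_{l+1}$ had a flat prior and the other $\Phi_i$'s were known. We imitate this at all large sample sizes at once, by placing successive binary digits of uniform variables at finer and finer scales of $\rho_\xi$.

We need a theorem of Durán (1989): every real sequence is the moment sequence of a real Schwartz function vanishing on $(-\infty,0]$. For each $j\ge1$, choose such a function $g_j$ with $\int x^ig_j(x)dx=j!\,\mathbb 1\{i=j\}$, and put
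$$h_{ij}(v)=\int_0^\infty e^{-vx}\frac{(vx)^i}{i!}g_j(x)\,dx.$$
Then, for all $v>0$ and all integers $r>j$,
$$|h_{ij}(v)|\le C_{i,j,r}\,v^{-r},\qquad \sum_{i\ge1}\Big|h_{ij}(v)-(-1)^{j-i}\binom jiv^j\Big|\le C_{j,r}\,v^r. \tag{8}$$
The first bound follows from $|g_j(x)|\le Cx^{r-1}$. For the second, the vector $(e^{-y}y^i/i!)_i$ has Taylor polynomial $\big(\sum_{k<r}(-1)^{k-i}\binom kiy^k/k!\big)_i$, and its $r$-th derivative has $\ell^1$ norm at most $2^r$ for $y\ge0$. Set $y=vx$ and integrate against $g_j$.

**Theorem 1.** *For every integer $L\ge1$ there is a prior in $\mathscr P_\sigma$ under which, almost surely, for all $l=0,\dots,L-1$ and all $r>0$,*
$$\max_{g\in\mathcal G_n(l)}|g-(l+1)|=O(n^{-r}).$$
*In particular, (1) holds.*

**Proof of Theorem 1.** *Step 1: the prior.* Set
$$\varepsilon=\frac{\sigma}{8(L+1)},\qquad \eta=\frac{\varepsilon}{2+\varepsilon},\qquad A_k=\exp\{(1+\varepsilon)^k\},\qquad n_k=\big\lceil\sqrt{A_{k-1}A_k}\,\big\rceil.$$
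Then $A_{k-1}\asymp n_k^{1-\eta}$ and $A_k\asymp n_k^{1+\eta}$. Moreover $n_{k+1}\le A_{k+1}\le n_k^{1+2\varepsilon}$ for large $k$.

For $j=1,\dots,L$, let $d_{j,k}$ be the largest integer power of $2$ not exceeding $A_k^{\sigma-\varepsilon-j}$. Let $\xi$ be uniform on $(0,1)^L$, and put $r_{j,k}=\xi_j\bmod d_{j,k}$. Define
$$\rho_\xi(x)=\frac{\sigma x^{-1-\sigma}}{\Gamma(1-\sigma)}+\sum_{j=1}^L\sum_{k\ge k_0}(r_{j,k}-r_{j,k+1})A_k^{j+1}g_j(A_kx).$$
Since $0\le r_{j,k}-r_{j,k+1}\le d_{j,k}$, the term $(j,k)$ contributes at most $CA_k^{-\varepsilon}(A_kx)^{1+\sigma}|g_j(A_kx)|$ to $|w_\xi(x)|$. So $|w_\xi|\le1/2$ if $k_0$ is large, and $w_\xi(x)\to0$ as $x\to0$ by dominated convergence. Thus (3) holds.

Call a quantity *negligible* if it is $O(n_k^{-r})$ for every $r$, uniformly in the other variables. The term $(j,k')$ contributes $(r_{j,k'}-r_{j,k'+1})A_{k'}^jh_{ij}(u/A_{k'})$ to $\Phi_i(u)$. Apply the first bound in (8) to the terms with $k'<k$, and the second to those with $k'\ge k$. For fixed $i$ and $u\in I_k=[n_k^{1-\eta/2},n_k^{1+\eta/2}]$, telescoping gives
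$$\Phi_i(u)=q_iu^\sigma+\sum_{j=i}^L(-1)^{j-i}\binom jir_{j,k}u^j+\text{negligible}. \tag{9}$$

*Step 2: the sample shows that $\xi$ is away from a grid.* Using the first $n_k$ observations, define
$$\hat u=\Big(\frac{M_{L+1,n_k}}{q_{L+1}}\Big)^{1/\sigma},\qquad E_k=\{n_k/k\le\hat u\le kn_k\},$$
and, on $E_k$,
$$\hat r_j=\hat u^{-j}\sum_{i=j}^L\binom ij\big(M_{i,n_k}-q_i\hat u^\sigma\big).$$
By (2), $E_k$ occurs for all large $k$, almost surely. We claim that on $E_k$, outside an event of negligible probability,
$$U_{n_k}\in I_k\qquad\text{and}\qquad\max_{i\le L+1}|M_{i,n_k}-\Phi_i(U_{n_k})|\le n_k^{\sigma/2+\varepsilon}. \tag{10}$$

Indeed, $U_{n_k}>n_k^{1+\eta/2}$ has negligible probability by (5). If $E_k$ occurs and $U_{n_k}<n_k^{1-\eta/2}$, then at least $q_{L+1}(n_k/k)^\sigma$ species have arrived by time $n_k^{1-\eta/2}$. Given $\xi$, their number is Poisson with mean at most $\frac32n_k^{\sigma(1-\eta/2)}$, so this too has negligible probability. Finally, (6) is $n_k/u$ times a product of Poisson probabilities, whose means are at most $\frac32n_k^{\sigma+\varepsilon}$ for $u\in I_k$. The Poisson tail bound, integrated over $I_k$, completes the proof of the claim.

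Suppose $E_k$ and (10) hold, and write $u=U_{n_k}$. Equation (9) with $i=L+1$ gives $\hat u^\sigma=u^\sigma+O(n_k^{\sigma/2+\varepsilon})$, whence $u/\hat u=1+O(kn_k^{\varepsilon-\sigma/2})$. Binomial inversion of (9) gives $\hat r_j\hat u^j=r_{j,k}u^j+O(n_k^{\sigma/2+\varepsilon})$. Since $r_{j,k}\le n_k^{\sigma-j}$, we obtain, for large $k$,
$$|\hat r_j-r_{j,k}|\le Ck^Ln_k^{\sigma/2+\varepsilon-j}\le d_{j,k+1}/k^2. \tag{11}$$
The last inequality uses $d_{j,k+1}\ge\frac12n_k^{\sigma-j-(2L+1)\varepsilon}$ and the choice of $\varepsilon$.

Let $\|x\|$ be the distance from $x$ to the nearest integer, and define
$$F_k=E_k\cap\Big\{\min_j\|\hat r_j/d_{j,k+1}\|\ge2/k^2\Big\},\qquad H_k=\Big\{\min_j\|\xi_j/d_{j,k+1}\|\ge1/k^2\Big\}.$$
Then $F_k\in\mathcal F_{n_k}$. Because $r_{j,k}\equiv\xi_j$ modulo $d_{j,k+1}$, (11) shows that $\mathbb P[F_k\setminus H_k]$ is negligible. Also $\mathbb P[\min_j\|\xi_j/d_{j,k+1}\|<3/k^2]\le6L/k^2$. By (11) and the Borel-Cantelli lemma, $F_k$ occurs for all large $k$, almost surely.

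*Step 3: integration by parts within a cell.* Let $n_k<n\le n_{k+1}$ and $1\le u\le n_{k+1}^{1+\eta/2}$. Divide $(0,1)^L$ into grid cells with sides $d_{j,k+1}$. The terms of $\rho_\xi$ with $k'\le k$ do not vary with $\xi$ within a cell.

Let $\Psi_i$ be obtained from $\Phi_i(u)$ by replacing the contribution of the terms with $k'>k$ by
$$\sum_{j=i}^L(-1)^{j-i}\binom jir_{j,k+1}u^j.$$
By (8), $\sum_i|\Phi_i-\Psi_i|$ is negligible. By (4), $\Phi_i\ge cn^{-2}$ for $i\le n$. Define $\tilde f$ and $\tilde\Delta$ as in (6) and (7), with $\Psi$ in place of $\Phi$. It follows that $\tilde f/f_\xi-1$ and $\tilde\Delta-\Delta$ are negligible, uniformly in $\mathbf m$.

On each cell, $\Psi_i$ is constant for $i>L$, and $(\Psi_1,\dots,\Psi_L)$ is an invertible affine function of $\xi$. Differentiation with respect to $\Psi_i$ is the operator $\partial_i=\sum_{j=1}^i\binom iju^{-j}\partial/\partial\xi_j$. With $\partial_0=0$, (6) gives
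$$(\partial_l-\partial_{l+1})(\Psi_{l+1}\tilde f)=\tilde\Delta\tilde f,\qquad l<L.$$
Choose a function $\zeta(\xi)\in[0,1]$ that equals one on $H_k$, vanishes on the boundaries of the cells, and has Lipschitz constant at most $n^C$. Integration by parts in each cell gives
$$\int\tilde\Delta\tilde f\,d\xi=\int\big\{(1-\zeta)\tilde\Delta-\Psi_{l+1}(\partial_l-\partial_{l+1})\zeta\big\}\tilde f\,d\xi.$$
The expression in braces is bounded by $n^C$ and vanishes almost everywhere on $H_k$. Hence, when $U_n$ lies in the stated range of $u$,
$$\big|\mathbb E[\Delta\mid\mathcal F_n,U_n]\big|\le n^C\,\mathbb P[H_k^c\mid\mathcal F_n,U_n]+\text{negligible}. \tag{12}$$

*Step 4: conclusion.* We have $U_{n_k}\le U_n\le U_{n_{k+1}}$. By (5) and (10), the event that $F_k$ occurs and $U_n$ is out of range has negligible probability. Its contribution to $\mathbb E|\Delta|$ is negligible by the Cauchy-Schwarz inequality. Multiplying (12) by $\mathbb 1_{F_k}$ and using (7), we find that $\mathbb E[\mathbb 1_{F_k}|G_n(l)-l-1|]$ is negligible. Consequently
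$$\sum_k\sum_{n_k<n\le n_{k+1}}n^r\,\mathbb E\big[\mathbb 1_{F_k}|G_n(l)-l-1|\big]<\infty\qquad\text{for every }r.$$
Now $F_k\in\mathcal F_{n-1}$, and $F_k$ occurs for all large $k$. So both $|G_n(l)-l-1|$ and its conditional expectation given $\mathcal F_{n-1}$ are almost surely $O(n^{-r})$ for every $r$. This proves (1).

Given $\mathcal F_{n-1}$, each old species has predictive probability at least $(1-\sigma)/(3n)$, by (4). A new species eventually has predictive probability at least $1/n$, by (1). The maximum over $\mathcal G_n(l)$ is therefore eventually at most $Cn$ times the conditional expectation. $\square$

It is natural to ask whether a better prior could remove the added one. For the probability of a new species it cannot.

**Theorem 2.** *Under every prior in $\mathscr P_\sigma$, almost surely,*
$$\limsup_{n\to\infty}\ \max\mathcal G_n(0)\ge1.$$

**Proof of Theorem 2.** Put
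$$W_n=\frac{\hat{\mathcal D}_n(0)}{M_{1,n}+1},\qquad Y_n=1-nW_n=\frac{1-G_n(0)}{M_{1,n}+1}.$$
Let $R_n=1+1/M_{1,n}$ if $X_n$ belongs to a new species, and $R_n=1$ otherwise. We first show that
$$\mathbb E[R_{n+1}Y_{n+1}\mid\mathcal F_n]=Y_n\qquad\text{on }\{M_{1,n}\ge1\}. \tag{13}$$

Let $\mathsf p(\pi)$ be the probability of a partition $\pi$. It depends only on the block sizes, and it is positive because there are infinitely many species. Let $\pi^+$ be $\pi$ with a new singleton appended. If $\pi$ is the observed partition, then $\hat{\mathcal D}_n(0)=\mathsf p(\pi^+)/\mathsf p(\pi)$.

Suppose $\pi$ has $s\ge1$ singletons, and consider the extensions of $\pi^+$ by one element. Let $x$ be the probability of the extension that enlarges a specified singleton, $y$ the total probability of those that enlarge a larger block, and $z$ the probability of the one that opens a new block. Then $\mathsf p(\pi^+)=(s+1)x+y+z$. Summing over the same three kinds of extension of $\pi$,
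$$\mathsf p(\pi)\,\mathbb E[R_{n+1}W_{n+1}\mid\mathcal F_n]=s\cdot\frac xs+\frac y{s+1}+\frac{s+2}{s+1}\cdot\frac z{s+2}=\frac{\mathsf p(\pi^+)}{s+1}.$$
So $\mathbb E[R_{n+1}W_{n+1}\mid\mathcal F_n]=W_n$. Also $\mathbb E[R_{n+1}\mid\mathcal F_n]=1+W_n$, and (13) follows.

Fix $n_0$. Let $\tau$ be the first $n\ge n_0$ such that $M_{1,n}=0$ or $\max\mathcal G_{n+1}(0)>1$. This is a stopping time. By (13), the process
$$Z_n=Y_n\prod_{k=n_0+1}^nR_k,\qquad n\ge n_0,$$
stopped at $\tau$, is a martingale. It is bounded below, because $Y_{n_0}$ takes finitely many values and $Y_n\ge0$ for $n_0<n\le\tau$. Hence it has a finite almost sure limit.

By (2), the number of singletons when the $j$-th species is discovered is asymptotic to $\sigma j$. Therefore $\log\prod_{k\le n}R_k\sim\sigma^{-1}\log K_n\sim\log n$. On $\{\tau=\infty\}$ it follows that
$$1-G_n(0)=O(n^{\sigma-1+o(1)})\to0.$$
If $\limsup_n\max\mathcal G_n(0)<1$, then $\tau=\infty$ for some $n_0$, outside a null set. This gives $G_n(0)\to1$, which contradicts $G_n(0)\in\mathcal G_n(0)$. $\square$

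By Theorems 1 and 2, the least possible value of $\limsup_n\max_{g\in\mathcal G_n(0)}|g|$ over $\mathscr P_\sigma$ is exactly one. The maximum over the last observation is what makes the stopped martingale bounded below. We do not prove the lower bound for the realized gap alone, or for $l\ge1$.

## 4 Rediscovery of Good-Turing estimators in mean

Under squared loss, the Bayes risk of $\check{\mathcal D}_n(l)$ exceeds that of $\hat{\mathcal D}_n(l)$ by $n^{-2}\mathbb E[G_n(l)^2]$. Rare samples contribute to this quantity, so Theorem 1 does not control it.

Our lower bounds rest on the next lemma. It says that the mean gap is large whenever some linear statistic of the counts is concentrated and yet sensitive to moving one species from frequency $l$ to $l+1$.

**Lemma 1.** *For every prior in $\mathscr P_\sigma$ and every $l\ge0$ there is $\kappa>0$ with the following property. Let $t>0$ and real numbers $0=c_0,c_1,c_2,\dots$ depend on $n$, and put*
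$$\Theta(\mathbf m)=\sum_jc_jm_j,\qquad\delta=|c_{l+1}-c_l|,\qquad\gamma=\sup_{j\ge1}j|c_j-c_{j-1}|.$$
*Suppose that $\gamma=o(\delta n^{1-\sigma})$ and that, for large $n$, $0<\delta\le t/2$ and $\mathbb P[|\Theta(\mathbf M_{n+1})|\le t/2]\ge1/2$. Then, for large $n$,*
$$\mathbb E|G_n(l)|\ge\kappa\,\delta n^\sigma/t-8.$$

**Proof of Lemma 1.** Changing signs if necessary, assume $c_l-c_{l+1}=\delta$. By (2) there is $b\in(0,1)$ such that, with $B=n^\sigma/b$,
$$\mathbb P[M_{l+1,n+1}\ge bn^\sigma,\ K_{n+1}\le B]\ge3/4\qquad\text{for large }n.$$
Define
$$\psi(x)=\max\{-1,\min(x/t,1)\},\qquad \zeta(k)=\min\{1,(2-k/B)_+\},\qquad \phi(\mathbf m)=\psi(\Theta(\mathbf m))\,\zeta\Big(\sum_jm_j\Big).$$

Write $\mathbf m=\mathbf M_{n+1}$, and let $\mathbf m^{(j)}$ be the counts after deleting one observation from a species with frequency $j$. Let $I$ be the frequency of the species of $X_{n+1}$ among the first $n+1$ observations. Then $\mathbf M_n=\mathbf m^{(I)}$ and $\hat{\mathcal D}_n(l)=\mathbb P[I=l+1\mid\mathcal F_n]$. By exchangeability, $\mathbb P[I=j\mid\mathbf m]=jm_j/(n+1)$. Since $|\phi|\le1$,
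$$\begin{aligned}\mathbb E|G_n(l)|\ge\frac{\mathbb E[G_n(l)\phi(\mathbf M_n)]}{l+1}&=\mathbb E\Big[\frac n{n+1}m_{l+1}\phi(\mathbf m^{(l+1)})-m^{(I)}_{l+1}\phi(\mathbf m^{(I)})\Big]\\&\ge\mathbb E\big[m_{l+1}\{\phi(\mathbf m^{(l+1)})-\phi(\mathbf m^{(I)})\}\big]-2.\end{aligned}$$

In each of the two terms, replacing the factor $\zeta$ by $\zeta(K_{n+1})$ costs at most $(2B+1)/B\le3$. Next, $\mathbb E[|c_I-c_{I-1}|\mid\mathbf m]\le\gamma K_{n+1}/n$. So replacing $\psi(\Theta(\mathbf m^{(I)}))$ by $\psi(\Theta(\mathbf m))$ costs at most $4B^2\gamma/(nt)$. Therefore
$$\mathbb E|G_n(l)|\ge\mathbb E\big[m_{l+1}\zeta(K_{n+1})\{\psi(\Theta(\mathbf m)+\delta)-\psi(\Theta(\mathbf m))\}\big]-\frac{4B^2\gamma}{nt}-8.$$
The integrand is nonnegative, and it is at least $bn^\sigma\delta/t$ with probability at least $1/4$. The middle term is $o(\delta n^\sigma/t)$. Take $\kappa=b/8$. $\square$

The lemma first turns the observation of Arbel et al. (2017) into a lower bound for the whole Gibbs-type class.

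**Proposition 1.** *Under every Gibbs-type prior with parameter $\sigma\in(0,1)$, and for every $l\ge0$, one has $\liminf_n n^{-\sigma/2}\mathbb E|G_n(l)|>0$.*

**Proof of Proposition 1.** A partition with block sizes $n_1,\dots,n_k$ has probability $V_{n,k}\prod_i(1-\sigma)_{n_i-1}$ (Gnedin and Pitman, 2006). So, given $K_n=k$, the block sizes in random order are i.i.d. with law $(q_j)$, conditioned on their sum $\Sigma_k$ being $n$.

The local limit theorem (Gnedenko and Kolmogorov, 1954, Section 50) gives
$$\sup_s\big|k^{1/\sigma}\mathbb P[\Sigma_k=s]-f_\sigma(sk^{-1/\sigma})\big|\to0,$$
where the stable density $f_\sigma$ is bounded, continuous and positive on $(0,\infty)$. Let $k/n^\sigma$ range over a compact subset of $(0,\infty)$. Either half of the conditioned sequence has a density, with respect to the i.i.d. law, bounded by $\max_s\mathbb P[\Sigma_{\lfloor k/2\rfloor}=s]/\mathbb P[\Sigma_k=n]\le C$. Hence
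$$\mathbb E[(M_{l+1,n}-q_{l+1}k)^2\mid K_n=k]\le Ck.$$
It follows that $n^{-\sigma/2}(M_{l+1,n}-q_{l+1}K_n)$ is tight.

Apply Lemma 1 with $c_j=\mathbb 1\{j=l+1\}-q_{l+1}$ for $j\ge1$, and with $t$ a large multiple of $n^{\sigma/2}$. Here $\delta\ge1-\sigma$ and $\gamma$ is constant. $\square$

For a general prior in $\mathscr P_\sigma$, only the power law is available. We exploit it at proportions of order $1/(n\log n)$, the scale reached in the prediction of unseen species by Orlitsky et al. (2016). Laguerre polynomials were used in related problems by Polyanskiy and Wu (2019).

Let $\mathsf L_j$ be the Laguerre polynomials and $J_0$ the Bessel function. We use the following facts (Szegő, 1975, Chapters 5 and 7). The $\mathsf L_j$ are orthonormal for the weight $e^{-b}$ on $(0,\infty)$ and have leading coefficient $(-1)^j/j!$. For $b,\lambda\ge0$,
$$|\mathsf L_j(b)|\le e^{b/2},\qquad b\,\mathsf L_j'(b)=j\{\mathsf L_j(b)-\mathsf L_{j-1}(b)\}, \tag{14}$$
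$$\sum_{j\ge0}\frac{e^{-\lambda}\lambda^j}{j!}\mathsf L_j(b)=J_0(2\sqrt{b\lambda}),\qquad\int_0^\infty\frac{e^{-\lambda}\lambda^j}{j!}J_0(2\sqrt{b\lambda})\,d\lambda=e^{-b}\mathsf L_j(b). \tag{15}$$
For $\chi$ smooth and compactly supported in $[0,\infty)$, put
$$\mathcal H\chi(y)=\int_0^\infty J_0(2\sqrt{by})\chi(b)\,db.$$
This function is smooth on $[0,\infty)$. It decays faster than any power, together with its derivatives, because $\mathcal H\chi(|z|^2)=\pi^{-1}\int_{\mathbb R^2}e^{2\mathrm i z\cdot v}\chi(|v|^2)\,dv$.

**Theorem 3.** *Under every prior in $\mathscr P_\sigma$, and for every fixed $l\ge0$,*
$$\frac{\mathbb E|G_n(l)|}{(\log n)^{l+1-\sigma}}\to\infty.$$

**Proof of Theorem 3.** The functions $1,b^\sigma,b^{l+1}$ are linearly independent. So there is a smooth $\chi$, compactly supported in $(0,1)$, with
$$\int\chi(b)\,db=\int b^\sigma\chi(b)\,db=0,\qquad\int b^{l+1}\chi(b)\,db=1.$$
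Put $a=\min(\sigma,1-\sigma)\log n$ and $c_j=\int\mathsf L_j(ab)\chi(b)\,db$. Then $c_0=0$ and $\delta\sim a^{l+1}/(l+1)!$. By (14), $|c_j|\le Ce^{a/2}$ and
$$j(c_j-c_{j-1})=-\int\mathsf L_j(ab)\{b\chi(b)\}'\,db.$$
Thus $\gamma\le Ce^{a/2}=o(n^{1-\sigma})$.

Fix $p$ satisfying (2), and write $\Theta=\Theta(\mathbf M_{n+1})$ and $h=\mathcal H\chi$. The total variation distance between the Binomial$(n+1,p_i)$ law and the Poisson law with the same mean is at most $p_i$ (Barbour and Hall, 1984). By (15), with $s=a(n+1)$,
$$\mathbb E[\Theta\mid p]=\sum_ih(sp_i)+O(e^{a/2}).$$
Now $h(0)=0$, and $x^\sigma\#\{i:p_i\ge x\}$ is bounded on $(0,\infty)$. By dominated convergence and integration by parts,
$$s^{-\sigma}\sum_ih(sp_i)=s^{-\sigma}\int_0^\infty h'(y)\,\#\{i:p_i\ge y/s\}\,dy\ \longrightarrow\ \frac{\sigma S}{\Gamma(1-\sigma)}\int_0^\infty\frac{h(y)}{y^{1+\sigma}}\,dy.$$
This limit is zero. Indeed, since $\int\chi=0$, Fubini's theorem gives
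$$\int_0^\infty\frac{h(y)}{y^{1+\sigma}}\,dy=\int b^\sigma\chi(b)\,db\int_0^\infty\frac{J_0(2\sqrt y)-1}{y^{1+\sigma}}\,dy=0.$$

The Efron-Stein inequality, applied by deleting one observation at a time, gives
$$\operatorname{Var}(\Theta\mid p)\le\mathbb E\Big[\sum_jjM_{j,n+1}(c_j-c_{j-1})^2\,\Big|\,p\Big]\le\gamma^2\sum_i\min\{1,(n+1)p_i\}=O(n^{2\sigma}).$$
Hence $\Theta/(an)^\sigma\to0$ in probability, given almost every $p$ and therefore unconditionally.

For any $\varepsilon>0$, Lemma 1 applies with $t=\varepsilon(an)^\sigma$. It yields
$$\liminf_n\frac{\mathbb E|G_n(l)|}{a^{l+1-\sigma}}\ge\frac{\kappa}{\varepsilon\,(l+1)!}.$$
Since $\kappa$ does not depend on $\varepsilon$, the theorem follows. $\square$

The next theorem shows that Theorem 3 cannot be improved. Its proof uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995), with the squared cosine density familiar from Bickel (1981).

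**Theorem 4.** *For every sequence $\omega_n\to\infty$ there is a prior in $\mathscr P_\sigma$ such that, for every fixed $l\ge0$,*
$$\{\mathbb E[G_n(l)^2]\}^{1/2}=O\big(\omega_n(\log n)^{l+1-\sigma}\big).$$

**Proof of Theorem 4.** *Step 1: the prior.* Put
$$\Lambda(t)=\inf_{n\ge1}\{\max(1,\omega_n)+(t-2\log n)_+\}.$$
This function is nondecreasing, 1-Lipschitz and at least one. It tends to infinity as $t\to\infty$, and $\Lambda(2\log n)\le\max(1,\omega_n)$.

Let $\xi_{k,r}$, for integers $k$ and $r\ge0$, be independent with density $\cos^2(\pi x/2)$ on $(-1,1)$. Define
$$w_\xi(e^{-s})=\frac1{10\Lambda(k)}\sum_{r\ge0}\frac{\xi_{k,r}\cos\{\pi r(s-k)\}}{(r+1)^{5/4}},\qquad k\le s<k+1.$$
Since $\sum_{r\ge0}(r+1)^{-5/4}\le5$, condition (3) holds.

*Step 2: a perturbation that essentially moves only $\Phi_l$ and $\Phi_{l+1}$.* Fix $l$, $n\ge2$ and $u>0$, and put $a=3\log n$. Let $P=l\,\mathsf L_{l-1}-(l+1)\mathsf L_l$, with $P=-1$ if $l=0$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and to zero beyond $2$. Define
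$$g(\lambda)=\int_0^\infty J_0(2\sqrt{b\lambda})P(b)\chi(b/a)\,db.$$
Perturb $\rho_\xi(x)$ in the direction $g(ux)/x$. By (15) and orthonormality, the derivative of $\Phi_i(u)$ in this direction is
$$\dot\Phi_i=\frac1i\int_0^\infty e^{-b}\mathsf L_{i-1}(b)P(b)\chi(b/a)\,db=\mathbb 1\{i=l\}-\mathbb 1\{i=l+1\}-\frac{e_i}i. \tag{16}$$
Here the $e_i$ are the Laguerre coefficients of $P(b)\{1-\chi(b/a)\}$. Bessel's inequality gives $\sum_ie_i^2\le\int_a^\infty e^{-b}P(b)^2db\le Cn^{-2}$.

The corresponding direction for $w_\xi(e^{-s})$ is $\dot w(s)=\sigma^{-1}\Gamma(1-\sigma)e^{-\sigma s}g(ue^{-s})$. The function $g(\lambda)$ is a fixed linear combination of $a^{j+1}\mathcal H[b^j\chi](a\lambda)$ for $j\le l$. Hence
$$|\dot w(s)|+|\dot w'(s)|+|\dot w''(s)|\le Cu^{-\sigma}a^{l+1-\sigma}e^{-\sigma|s-\log(au)|}.$$
Let $\dot w_{k,r}$ be the cosine coefficients of $\dot w$ on $[k,k+1]$. Two integrations by parts give
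$$|\dot w_{k,r}|\le C(r+1)^{-2}u^{-\sigma}a^{l+1-\sigma}e^{-\sigma|k-\log(au)|}.$$
In particular, the piecewise cosine expansion converges to $\dot w$ uniformly on $\mathbb R$. In terms of $\xi$, the direction has coordinates $v_{k,r}(u)=10\Lambda(k)(r+1)^{5/4}\dot w_{k,r}$. As $\Lambda\ge1$ is 1-Lipschitz,
$$\sum_{k,r}v_{k,r}(u)^2\le Cu^{-2\sigma}a^{2(l+1-\sigma)}\Lambda(\log(au))^2. \tag{17}$$

*Step 3: integration by parts.* The variables $\beta_{k,r}=\pi\tan(\pi\xi_{k,r}/2)$ are independent, with mean zero and variance $\pi^2$. For fixed $(\mathbf m,u)$, put $F(\xi)=\Phi_{l+1}f_\xi(\mathbf m,u)$. Integration by parts in one coordinate gives, under the law of $\xi$,
$$\mathbb E[\partial F/\partial\xi_{k,r}]=\mathbb E[F\beta_{k,r}].$$

Multiply by $v_{k,r}(u)$ and sum. On the right, $F$ is bounded and $V(u,\xi)=\sum v_{k,r}(u)\beta_{k,r}$ converges almost surely and in $L^2$. On the left, by (4), the derivative of $F$ along any perturbation of $w_\xi$ is bounded by a constant, depending on $(\mathbf m,u)$, times the supremum norm of that perturbation. We may thus pass to the limit on both sides, which gives
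$$\mathbb E\Big[\dot\Phi_{l+1}+\Phi_{l+1}\sum_{i\geq 1}\Big(\frac{M_{i,n}}{\Phi_i}-1\Big)\dot\Phi_i\,\Big|\,\mathcal F_n,U_n\Big]=\mathbb E[\Phi_{l+1}V(U_n,\xi)\mid\mathcal F_n,U_n].$$
By (16), the integrand on the left equals $\Delta$ plus a remainder. By (4), the remainder is at most
$$|e_{l+1}|+C\sum_i\big(i^\sigma M_{i,n}+U_n^\sigma/i\big)|e_i|\le C(1+U_n^\sigma/n)$$
in absolute value. From (5), (7) and Jensen's inequality we conclude that
$$\mathbb E[G_n(l)^2]\le C+C\,\mathbb E[U_n^{2\sigma}V(U_n,\xi)^2]. \tag{18}$$

*Step 4: the dependence between $U_n$ and $\xi$.* Given $\xi$, the total mass $T$ is the sum of a stable variable with Laplace exponent $u^\sigma/2$ and an independent variable. Its conditional density $f_T$ is therefore bounded uniformly in $\xi$. Differentiating the Laplace transform gives
$$tf_T(t)=\int_0^tx\rho_\xi(x)f_T(t-x)\,dx\le C\int_0^tx^{-\sigma}f_T(t-x)\,dx.$$
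For $t\ge2$, split the last integral at $t^{-\sigma}$ and at $t/2$. Use the bound on $f_T$ in the first part, (5) in the second, and $\int f_T=1$ in the third. This gives $tf_T(t)\le Ct^{-\sigma(1-\sigma)}$.

Thus, uniformly in $\xi$, the conditional density of $-\log T$ is at most $Ce^{-\sigma(1-\sigma)|y|}$. Let $Y$ have density proportional to this bound and be independent of $(\xi,\Gamma_n)$. In (18) we may replace $U_n=\Gamma_n/T$ by $\Gamma_ne^Y$, which is independent of $\xi$, at the cost of a constant factor. By (17),
$$\mathbb E[G_n(l)^2]\le C+Ca^{2(l+1-\sigma)}\,\mathbb E\big[\Lambda(\log(a\Gamma_n)+Y)^2\big].$$
Finally, $\Lambda(\log(a\Gamma_n)+Y)\le\Lambda(2\log n)+|Y|+a\Gamma_n/n^2$. The last expectation is therefore $O(\omega_n^2)$. $\square$

Theorems 3 and 4 characterize the attainable rates. For fixed $l$ and a positive sequence $r_n$, some prior in $\mathscr P_\sigma$ satisfies
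$$\mathbb E|\hat{\mathcal D}_n(l)-\check{\mathcal D}_n(l)|=O(r_n/n)$$
if and only if $r_n/(\log n)^{l+1-\sigma}\to\infty$. The same criterion holds in root mean square. In particular, the excess Bayes risk of the Good-Turing estimator is always of larger order than $(\log n)^{2(l+1-\sigma)}/n^2$, but it can be brought within any prescribed diverging factor of this rate. Under every Gibbs-type prior with parameter $\sigma$, it is at least of order $n^{\sigma-2}$.

## References

- Arbel, J. and Favaro, S. (2021). Approximating predictive probabilities of Gibbs-type priors. *Sankhyā A*, **83**, 496–519.
- Arbel, J., Favaro, S., Nipoti, B. and Teh, Y.W. (2017). Bayesian nonparametric inference for discovery probabilities: credible intervals and large sample asymptotics. *Statist. Sinica*, **27**, 839–858.
- Barbour, A.D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, **95**, 473–480.
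- Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.*, **9**, 1301–1309.
- Cerquetti, A. (2019). Exact Good-Turing characterization of the two-parameter Poisson-Dirichlet superpopulation model. arXiv:1901.09665.
- Durán, A.J. (1989). The Stieltjes moments problem for rapidly decreasing functions. *Proc. Amer. Math. Soc.*, **107**, 731–741.
- Favaro, S., Nipoti, B. and Teh, Y.W. (2016). Rediscovery of Good-Turing estimators via Bayesian nonparametrics. *Carlo Alberto Notebooks*, No. 486. See also *Biometrics*, **72**, 136–145.
- Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, **1**, 59–79.
- Gnedenko, B.V. and Kolmogorov, A.N. (1954). *Limit distributions for sums of independent random variables*. Addison-Wesley.
- Gnedin, A., Hansen, B. and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. *Probab. Surv.*, **4**, 146–171.
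- Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.*, **138**, 5674–5685.
- Good, I.J. (1953). The population frequencies of species and the estimation of population parameters. *Biometrika*, **40**, 237–264.
- James, L.F., Lijoi, A. and Prünster, I. (2009). Posterior analysis for normalized random measures with independent increments. *Scand. J. Statist.*, **36**, 76–97.
- Lijoi, A., Mena, R.H. and Prünster, I. (2007). Bayesian nonparametric estimation of the probability of discovering new species. *Biometrika*, **94**, 769–786.
- Orlitsky, A. and Suresh, A.T. (2015). Competitive distribution estimation: why is Good-Turing good. *Adv. Neural Inf. Process. Syst.*, **28**.
- Orlitsky, A., Suresh, A.T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA*, **113**, 13283–13288.
- Pitman, J. (2003). Poisson-Kingman partitions. *IMS Lecture Notes Monogr. Ser.*, **40**, 1–34.
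- Pitman, J. (2006). *Combinatorial stochastic processes*. Lecture Notes in Mathematics 1875. Springer.
- Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Szegő, G. (1975). *Orthogonal polynomials*, 4th ed. American Mathematical Society.
- Yi, J. and You, L. (2026). Minimax missing-mass estimation beyond uniformity. arXiv:2612.09184.
- Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Ann. Statist.*, **33**, 2022–2041.
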